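# Why Does Stationarity at Every Floor Force Radial Balance?

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *When Does Loss Normalization Preserve Stationarity in Consistency Learning?* states that an expected pseudo-Huber update vanishes at every positive floor if and only if its contributions have zero mean given their correction magnitude. It also states that the zero floors are isolated when this condition fails. We prove the whole theorem, under its original hypotheses, by one short argument. We split the contributions at an arbitrary magnitude and change the floor variable, so that the two parts become bounded on opposite half-planes. If the parts cancel, they form a bounded entire function, and Liouville's theorem makes each of them zero. The argument adapts Newman's proof of Fourier uniqueness. It needs no moment calculation, polynomial approximation, inversion formula, or uniqueness theorem for another transform.

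## 1 Introduction

Suppose a scalar correction equals $1$ with probability $3/4$ and $-3$ with probability $1/4$. Its mean is zero. After pseudo-Huber normalization with floor $\tau$, the mean becomes

$$\frac34\left(\frac1{\sqrt{1+\tau^2}}-\frac1{\sqrt{9+\tau^2}}\right).$$

As functions of a complex variable $\tau^2$, the two terms are singular at different points, so they cannot cancel identically. Anonymous (2026, Theorem 2) shows that the conclusion is general: contributions of different magnitudes never offset each other at every floor. For a continuous law, however, the singularities merge into a cut and can no longer be inspected one at a time.

We show that it suffices to compare two groups, the magnitudes up to a threshold $r$ and those above it. In the variable $u=r^2/(r^2+\tau^2)$, the first group has no singularities in $\operatorname{Re}u<1$, and the second has none in $\operatorname{Re}u>0$. If the groups cancel, neither has a singularity anywhere. Section 3 fixes notation, and Section 4 turns this observation into a complete proof.

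## 2 Related work

The theorem combines injectivity of the generalized Stieltjes transform of order one half with a statement about its zeros. The proof in Anonymous (2026, Appendix A.1) has two parts. The first differentiates the transform to all orders and pushes a weighted signed measure forward to a compact interval. It then applies Weierstrass approximation to the vanishing moments and removes the weight by exhaustion. The second part obtains isolated zeros from a dominated binomial expansion and the identity theorem.

**Relation to transform uniqueness.** Gomilko and Tomilov (2023, Section 2) indicate two other routes to injectivity. One uses a complex inversion formula (Sumner, 1949; see also Schwarz, 2005). The other writes the transform as an iterated Laplace transform (Karp and Prilepkina, 2011, Theorem 8) and invokes Laplace uniqueness. That reduction is brief, but it leaves the difficulty in the Laplace theorem, whose usual proofs require polynomial approximation or inversion. Both routes still need analyticity to isolate the zeros.

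**Relation to Newman's argument.** The idea of splitting an integral at a point, gluing the halves, and applying Liouville's theorem comes from the proof of Fourier uniqueness by Newman (1974); see also Stein and Shakarchi (2003, Chapter 4, Exercise 1). Writing a Stieltjes kernel in the form $(1+tz)^{-\alpha}$ is also standard (Karp and Prilepkina, 2011, Equation 4). Our contribution is to center this form at the splitting point, which lets Newman's idea act directly on the pseudo-Huber kernel. We know of no earlier proof by this route.

## 3 The normalized field and its zero floors

Let $R$ be a random variable with values in $[0,\infty)$, and let $H$ be a random vector with $\mathbb E\|H\|<\infty$. Their joint law does not depend on the floor. The *normalized field* is

$$G(\tau)=\mathbb E\left[\frac{H}{\sqrt{R^2+\tau^2}}\right],\qquad \tau>0. \tag{1}$$

In consistency training, $H=J^\top C$ and $R=\|C\|$ for a correction $C$ and a model Jacobian $J$, but we assume no relation between $H$ and $R$. Following Anonymous (2026), we call the condition $\mathbb E[H\mid R]=0$ a.s. *radial balance*, and we call $\tau$ a *zero floor* if $G(\tau)=0$.

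All complex square roots below are principal, and we take them only of numbers with positive real part. Appendix A states the textbook facts that we use.

## 4 Radial balance from a limit point of zero floors

**Theorem 1** (All-floor preservation; Anonymous, 2026, Theorem 2)**.** *The field $G$ vanishes on all of $(0,\infty)$ if and only if $\mathbb E[H\mid R]=0$ a.s. This condition already follows if $G$ vanishes on some nonempty open interval. If it fails, the zero floors are isolated in $(0,\infty)$ and form a Lebesgue null set.*

*Proof.* Under radial balance, conditioning on $R$ in (1) gives $G\equiv0$.

Conversely, suppose only that the zero floors have a limit point in $(0,\infty)$. Working one coordinate at a time, take $H$ scalar. Fix $r>0$, put $D=R^2/r^2-1$, and define

$$A(u)=\mathbb E\left[\frac{H\,\mathbf 1_{\{R\le r\}}}{\sqrt{1+uD}}\right]\quad(\operatorname{Re}u<1),\qquad 
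B(u)=\mathbb E\left[\frac{H\,\mathbf 1_{\{R> r\}}}{\sqrt{1+uD}}\right]\quad(\operatorname{Re}u>0).$$

In $A$ we have $-1\le D\le0$, so $\operatorname{Re}(1+uD)\ge\min\{1,\,1-\operatorname{Re}u\}$. In $B$ we have $D>0$, so $\operatorname{Re}(1+uD)\ge1$. Hence both functions are holomorphic, with $|A|\le\mathbb E|H|$ on $\operatorname{Re}u\le0$ and $|B|\le\mathbb E|H|$ on $\operatorname{Re}u>0$.

At $u=r^2/(r^2+\tau^2)$ we have $1+uD=(R^2+\tau^2)/(r^2+\tau^2)$, so

$$A(u)+B(u)=\sqrt{r^2+\tau^2}\;G(\tau). \tag{2}$$

The zeros of $A+B$ therefore have a limit point in $(0,1)$, and the identity theorem gives $A=-B$ on the strip $0<\operatorname{Re}u<1$. Thus $A$ and $-B$ together define a bounded entire function, which is constant by Liouville's theorem. Letting $u\to+\infty$ along the real axis and using dominated convergence,

$$\mathbb E[H\,\mathbf 1_{\{R\le r\}}]=A(0)=-\lim_{u\to+\infty}B(u)=0. \tag{3}$$

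Since $r>0$ was arbitrary, $\mathbb E[H\mid R]=0$ a.s.

In particular, vanishing on an open interval implies radial balance. If balance fails, the zero floors have no limit point in $(0,\infty)$, so they are isolated, hence countable and null. □

**Role of the change of variable.** The substitution gives $D$ opposite signs in the two groups, which makes them bounded on opposite half-planes. The bound $D\ge-1$ makes their domains overlap, so gluing requires no boundary values. The real points of the overlap correspond exactly to the positive floors. Atoms need no separate treatment: mass at $R=0$ or $R=r$ belongs to $A$ and is counted in $A(0)$.

**Comparison with the earlier proofs.** Every route in Section 2 uses analyticity and the identity theorem to isolate the zeros, and adds a separate argument for injectivity. In the proof above, the same use of the identity theorem also produces the entire function, so injectivity reduces to line (3). Table 1 lists the steps that this replaces.

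Table 1: Steps needed for Theorem 1 beyond analyticity, the identity theorem, and basic measure theory, which all four routes use.

| Route | Preparation | Decisive step |
|---|---|---|
| Moments | Derivatives of all orders; weighted pushforward; removal of the weight | Weierstrass approximation |
| Iterated Laplace transform | Gamma integral; interchange of integrals | Laplace uniqueness, applied twice |
| Complex inversion | Contour ending on the branch cut | Proof of the inversion formula |
| This paper | One split and one substitution | Liouville's theorem |

## 5 Scope and limitations

The theorem belongs to Anonymous (2026), and the underlying injectivity is classical; only the proof is offered as new. Like the original, it concerns a fixed joint law and gives no lower bound on the size of a nonzero field. It uses first-course complex analysis, whereas the original stays on the real line.

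The exponent $1/2$ plays no special role. For any $\alpha>0$, replacing each square root by the principal power $\alpha$ proves the same statements for $\mathbb E[H(R^2+\tau^2)^{-\alpha}]$.

## AI use statement

An AI system developed the proof and wrote this paper.

## A Textbook facts used in the proof

**Identity theorem and Liouville's theorem.** A holomorphic function on a connected open set vanishes identically if its zeros have a limit point in that set. A bounded entire function is constant. Both appear in Stein and Shakarchi (2003, Chapter 2). The second follows by letting $\rho\to\infty$ in Cauchy's estimate $|f'(u)|\le\sup|f|/\rho$.

**Holomorphic expectations.** Suppose $k(u,\omega)$ is measurable in $\omega$, holomorphic in $u$, and bounded locally in $u$ by an integrable function of $\omega$. Then $\mathbb E\,k(u,\cdot)$ is holomorphic, by dominated convergence and the theorems of Fubini and Morera. For $A$ and $B$, the local bound is a constant multiple of $|H|$.

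**Distribution functions.** A finite signed Borel measure $\nu$ on $[0,\infty)$ is zero if $\nu([0,r])=0$ for every $r>0$. Indeed, these intervals are closed under finite intersection, exhaust $[0,\infty)$, and generate its Borel sets. For $\nu(S)=\mathbb E[H\mathbf 1_{\{R\in S\}}]$, the statement $\nu=0$ is the definition of $\mathbb E[H\mid R]=0$ a.s.
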